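# Balanced chains as a way to estimate the reliability of voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-sided estimate of Zuev and Ivanov for the error probability of optimal weighted voting is considered. A short self-contained proof is given. Both inequalities are read off from one partition of the cube into chains, built by a single induction. The same construction also yields the best possible coefficients in the estimate.

## 1. Introduction

The question of how often a vote goes wrong dates back to Condorcet [1]. It became an engineering problem with von Neumann's work [2] on unreliable components and Pierce's work [3] on weighted voting. For independent voters the optimal rule is easy to write down. Its error probability, however, is a sum over all $2^n$ outcomes of the vote.

Zuev [4] determined this sum up to factors depending only on the reliabilities of the worst and the best voter. His estimate is the central quantitative result of the paper by Zuev and Ivanov [5, Theorem 8], and it is the theorem proved here. In [5] the upper bound comes from cutting the positive half of the cube into antichains and applying Sperner's theorem [6] to each. The lower bound rests on an inequality for the border of a threshold function, for whose proof the reader is sent to [4]. That inequality also follows from Harper's isoperimetric theorem [7].

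The shortest alternative that we can assemble from the literature combines the Littlewood–Offord inequality of Erdős [8] with the optimal tail bound of Dzindzalieta, Juškevičius and Šileikis [9, Theorem 1.1]. Short inductive proofs of both are given in [9]. This route needs two separate inductions, with the weights taken in opposite orders. Each carries a family of comparisons with binomial probabilities, and one also keeps track of parity.

Here one induction gives both bounds. It uses no extremal theorem, no binomial identity and no distinction between even and odd $n$. We cut the cube into $\binom{n}{[n/2]}$ chains so that the required estimate holds on each chain separately.

The splitting of chains used below is due to de Bruijn, Tengbergen and Kruyswijk [10], and Kleitman [11] used such a splitting to bound the concentration of signed sums from above. Our addition is to choose, for every chain, between this splitting and its mirror image, much as one chooses signs to keep a running sum bounded. We have not met this choice elsewhere. It is what makes the construction give the lower bound as well.

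Section 2 describes the model. Section 3 contains the proof. In Section 4, on which the proof does not depend, both coefficients are improved to their exact values.

## 2. Multichannel system and its optimal decision rule

We use the model of [5]. A symbol $z\in\{-1,1\}$ is sent through $n\ge 1$ channels and has to be restored from their outputs $\mathbf y=(y_1,\dots,y_n)\in\{-1,1\}^n$. It is assumed that

1. the two values of $z$ are equally probable;
2. for either value of $z$, channel $i$ is correct with probability $p_i$, where $\frac12<p_i<1$;
3. given $z$, the outputs are independent.

Put

$$a_i=\frac12\ln\frac{p_i}{1-p_i},\qquad s(\mathbf y)=\sum_{i=1}^n a_iy_i,\qquad B=\prod_{i=1}^n\sqrt{p_i(1-p_i)},\qquad N=\binom{n}{[n/2]}.$$

Since $\Pr\{y_i\mid z\}=\sqrt{p_i(1-p_i)}\,e^{za_iy_i}$, we have $\Pr\{\mathbf y\mid z\}=Be^{zs(\mathbf y)}$. A decision rule $f:\{-1,1\}^n\to\{-1,1\}$ therefore errs with probability $\frac B2\sum_{\mathbf y}e^{-f(\mathbf y)s(\mathbf y)}$. The weighted vote $f=\operatorname{sign}s$, with ties broken arbitrarily, minimizes every term. So the optimal error probability is

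$$P_{\rm err}=\frac B2\sum_{\mathbf y}e^{-|s(\mathbf y)|}.\tag{1}$$

This formula is standard; see, for example, [12, Section 4.4].

## 3. The two-sided estimate for optimal weighted voting

**Theorem 1** (Zuev [4]; Zuev and Ivanov [5]). *If $\frac12<m\le p_i\le M<1$ for all $i$, then*

$$\frac{1-M}{M}\,NB\;\le\;P_{\rm err}\;\le\;\frac{m}{2m-1}\,NB.\tag{2}$$

Two definitions and a lemma precede the proof. Let $|\mathbf y|$ be the number of coordinates of $\mathbf y$ equal to $1$. A *symmetric chain* is a sequence of vertices $\mathbf x^1,\dots,\mathbf x^k$ of the $n$-cube, $k\ge1$, in which each step changes one coordinate from $-1$ to $1$, and $|\mathbf x^1|+|\mathbf x^k|=n$. Such a chain contains exactly one vertex with $|\mathbf y|=[n/2]$. Hence every partition of the cube into symmetric chains consists of exactly $N$ chains.

A step in coordinate $i$ increases $s$ by $2a_i$. The *centre* of the chain is the number

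$$c=\tfrac12\bigl(s(\mathbf x^1)+s(\mathbf x^k)\bigr).$$

**Lemma 1.** *Let $0<a_1\le\dots\le a_n\le A$, and let $I$ be a closed interval of length $2A$ containing $0$. Then the $n$-cube can be partitioned into symmetric chains whose centres all lie in $I$.*

**Proof.** We use induction on $n$, with $A$ and $I$ fixed. For $n=0$ there is one vertex, and it forms a chain with centre $0$.

Let $\mathbf x^1,\dots,\mathbf x^k$ be a chain of the partition of the $(n-1)$-cube, with centre $c\in I$. Write $\mathbf x_\pm=(\mathbf x,\pm1)$, so that $s(\mathbf x_\pm)=s(\mathbf x)\pm a_n$. The $2k$ vertices $\mathbf x^l_\pm$ can be split into a long and a short symmetric chain in either of two ways:

$$\begin{aligned}
\text{(a)}\quad&\mathbf x^1_-,\dots,\mathbf x^k_-,\mathbf x^k_+ &&\text{and}\quad \mathbf x^1_+,\dots,\mathbf x^{k-1}_+;\\
\text{(b)}\quad&\mathbf x^1_-,\mathbf x^1_+,\dots,\mathbf x^k_+ &&\text{and}\quad \mathbf x^2_-,\dots,\mathbf x^k_-.
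\end{aligned}$$

In both cases the long chain has centre $c$. If $k=1$, the short chain is empty and is dropped. Otherwise let the last and the first step of the original chain be in coordinates $i$ and $j$ respectively. The short chain then has centre

$$c+(a_n-a_i)\ \text{ in case (a)},\qquad c-(a_n-a_j)\ \text{ in case (b)}.$$

Both differences in brackets lie in $[0,A]$. Choose (a) if $c$ is in the left half of $I$, and (b) otherwise. Then the new centre is in $I$. Doing this for every chain gives the required partition. □

**Proof of Theorem 1.** The coefficients in (2) are decreasing functions of $M$ and $m$, so we may take $M=\max p_i$ and $m=\min p_i$. All three members of (2) are then continuous in the weights $a_i$. Ties occur only when the weight vector lies on one of finitely many hyperplanes, so we may assume that $s$ vanishes at no vertex. Since $s(-\mathbf y)=-s(\mathbf y)$, formula (1) becomes

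$$P_{\rm err}=B\sum_{\mathbf y:\ s(\mathbf y)>0}e^{-s(\mathbf y)}.\tag{3}$$

Number the channels so that $a_1\le\dots\le a_n$, and apply Lemma 1 with $A=a_n$ and $I=[0,2a_n]$. Let $C=(\mathbf x^1,\dots,\mathbf x^k)$ be one of the $N$ chains, with centre $c$.

Since $s(\mathbf x^k)\ge c\ge0$, the function $s$ takes a positive value on $C$. The first positive value is at most $2a_n$: either it is $s(\mathbf x^1)\le c$, or it is reached in one step from a negative value. Each later value exceeds the preceding one by at least $2a_1$. Therefore

$$\frac{1-M}{M}=e^{-2a_n}\;\le\sum_{\mathbf y\in C:\ s(\mathbf y)>0}e^{-s(\mathbf y)}\;\le\;\sum_{l=0}^{\infty}e^{-2la_1}=\frac{m}{2m-1}.$$

Summing over the $N$ chains and using (3), we obtain (2). □

Note that the choice between (a) and (b) is essential. Take $k$ weights equal to $a$, followed by $k$ weights equal to $A>a$. The classical construction, which always uses (a), produces a one-vertex chain with centre $k(A-a)$. The lower estimate fails on this chain when $k$ is large.

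## 4. The exact coefficients of the estimate

Using the negative values of $s$ on each chain together with the positive ones improves both sides of (2).

**Theorem 2.** *Under the conditions of Theorem 1,*

$$\sqrt{\frac{1-M}{M}}\;NB\;\le\;P_{\rm err}\;\le\;\frac{1}{2(2m-1)}\,NB.\tag{4}$$

*Neither coefficient can be replaced by a better one depending only on $m$ and $M$.*

**Proof.** Order the weights as before, and put

$$r=\frac{1-m}{m},\qquad A=\frac12\ln\frac{M}{1-M}.$$

Every step of a chain increases $s$ by at least $\ln(1/r)$ and at most $2A$. We estimate the contribution of one chain to the sum in (1). Ties are now allowed.

1. *Upper estimate.* Take any partition given by Lemma 1 and any chain in it. Let $u$ be the largest value of $e^{-|s|}$ on the part of the chain where $s\ge0$, and let $v$ be the largest value on the part where $s<0$. An empty part is given the value $0$. Then $u,v\le1$ and $uv\le r$, so $u+v\le1+uv\le1+r$. Summing two geometric progressions, we see that the chain contributes at most

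$$\frac{u+v}{1-r}\le\frac{1+r}{1-r}=\frac1{2m-1}.$$

There are $N$ chains, so (1) gives the right inequality of (4).

2. *Lower estimate.* Suppose that a chain has at least two vertices and that its centre $c$ lies in $[-A,A]$. Then it contains distinct vertices $\mathbf x,\mathbf y$ with $|s(\mathbf x)|+|s(\mathbf y)|\le2A$. Indeed, if some step passes from $s<0$ to $s\ge0$, take the two ends of that step. Otherwise take the two ends of the chain, for which the sum equals $2|c|$. By the inequality of arithmetic and geometric means, the chain contributes at least $2e^{-A}$.

For odd $n$, every symmetric chain has at least two vertices. Lemma 1 with $I=[-A,A]$ thus shows that the sum in (1) is at least $2Ne^{-A}$.

For even $n$, apply Lemma 1 to $a_1,\dots,a_{n-1}$ with $I=[a_n-A,\,a_n+A]$, and append $y_n=-1$ to every vertex. This partitions the face $y_n=-1$ into $\binom{n-1}{n/2-1}=N/2$ chains, each with at least two vertices and with centre in $[-A,A]$. The face contributes at least $Ne^{-A}$. By the symmetry $\mathbf y\mapsto-\mathbf y$, so does the opposite face.

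In both cases $P_{\rm err}\ge e^{-A}NB$, which is the left inequality of (4).

3. *Exactness.* For $n=1$ and $p_1=M$, both sides of the left inequality equal $1-M$. For $n=2k$ and $p_1=\dots=p_n=m$, formula (1) and dominated convergence give

$$\frac{P_{\rm err}}{NB}=\frac12\sum_{j=-k}^{k}\frac{\binom{2k}{k+j}}{\binom{2k}{k}}\,r^{|j|}\;\longrightarrow\;\frac12\cdot\frac{1+r}{1-r}=\frac1{2(2m-1)},\qquad k\to\infty.\qquad\square$$

## 5. Conclusions

Each factor in the estimate of Zuev and Ivanov has a direct meaning in terms of one partition of the cube. The binomial coefficient is the number of chains. The lower coefficient bounds the first term on a chain, and the upper one is the sum of a geometric progression along it (Theorem 1). The only thing to be arranged is that no chain drifts away from the separating hyperplane, and one choice at each splitting achieves this (Lemma 1). Looking at both sides of the hyperplane gives coefficients that cannot be improved (Theorem 2).

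## References

[1] Marquis de Condorcet, Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix, Paris, 1785.

[2] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, Princeton, NJ, 1956.

[3] W.H. Pierce, Failure-Tolerant Computer Design, Academic Press, New York, 1965.

[4] Yu.A. Zuev, On the estimation of efficiency of voting procedures, Teor. Veroyatnost. i Primenen. 42 (1) (1997) 74–84; English translation: Theory Probab. Appl. 42 (1) (1998) 73–81.

[5] Yu.A. Zuev, S.K. Ivanov, The voting as a way to increase the decision reliability, J. Franklin Inst. 336 (1999) 361–378.

[6] E. Sperner, Ein Satz über Untermengen einer endlichen Menge, Math. Z. 27 (1928) 544–548.

[7] L.H. Harper, Optimal numberings and isoperimetric problems on graphs, J. Combin. Theory 1 (1966) 385–393.

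[8] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945) 898–902.

[9] D. Dzindzalieta, T. Juškevičius, M. Šileikis, Optimal probability inequalities for random walks related to problems in extremal combinatorics, SIAM J. Discrete Math. 26 (2012) 828–837; arXiv:1111.6332.

[10] N.G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk, On the set of divisors of a number, Nieuw Arch. Wiskunde (2) 23 (1951) 191–193.

[11] D.J. Kleitman, On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors, Adv. Math. 5 (1970) 155–157.

[12] A. Kontorovich, A. Avital, Sharp bounds on aggregate expert error, arXiv:2407.16642.
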